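\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ozn}{Definition}[section]
\newtheorem{zau}{Remark}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\md}{\mathcal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}{\int_{-\pi}^{\pi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Prediction of processes with periodically correlated increments
observed with noise: a solution without the minimality condition and the
exact cost of finitely many harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
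We consider the optimal linear prediction of an integral functional of a
continuous time process with periodically correlated increments from its
noisy past. Luz and Moklyachuk gave formulas for this problem under a
minimality condition on infinite spectral density matrices. We show that the
condition, as stated, never holds. We solve the problem without it, for
arbitrary spectral measures, assuming mean square continuity and a
summability condition on the functional. We then find the loss incurred when
their formulas are applied to the harmonics $|k|\le K$ of each period. For
processes of order $\alpha>1/2$, a class defined by three covariance
conditions and containing periodically modulated Mat\'ern models, the excess
mean square error is $c_\alpha\Lambda T/(2\pi K)+o(1/K)$. Here $T$ is the
period, $\Lambda\ge0$ is the rate at which the error grows when the
observations are delayed, and $c_\alpha\in(0,\infty)$ depends on $\alpha$
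only, with $c_1=1$ and $c_2=\sqrt{13}/2$. In the same class, one additional
scalar measurement per period reduces the excess to $o(1/K)$.
\end{abstract}

\section*{Introduction}

This article concerns a signal $\xi(t)$, $t\in\R$, whose $d$th increments
with step $\tau T$ are periodically correlated with period $T$. The signal is
observed for $t<0$ together with a periodically correlated noise $\eta(t)$,
and the functional $A\xi=\int_0^\infty a(t)\xi(t)dt$ is to be estimated.

The model joins two extensions of the Kolmogorov--Wiener theory: the
stationary increments of Pinsker and Yaglom \cite{PY} and the periodic
correlation of Gladyshev \cite{Gl}. Dubovets'ka and Moklyachuk \cite{DM}
treated periodically correlated signals in noise, and Luz and Moklyachuk
\cite{LM0} treated periodically correlated increments without noise. The
present problem was posed in \cite{LM}. There the processes are cut into
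periods and each piece is expanded in a Fourier series. The main result,
\cite[Theorem 3.1]{LM}, expresses the optimal estimate through the inverse of
a block Toeplitz matrix. It assumes the minimality condition, that is,
integrability of the trace of the inverse spectral density. A condition of
the same kind is used for filtering in \cite{LM2}.

A trace class operator in infinite dimensions has no trace class inverse. In
fact, for mean square continuous processes every diagonal entry of the
Toeplitz matrix is infinite (Proposition \ref{void}). The formulas of
\cite{LM} can therefore be used only after the Fourier expansion has been cut
off. This raises two questions: what is the solution of the full problem, and
how much is lost by the cut?

Theorem \ref{gen} answers the first question for all mean square continuous
signals and noises, under a summability condition on the functional that is
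weaker than the one in \cite{LM}. Spectral densities may be degenerate and
singular spectra are allowed. The proof adapts the classical duality method
of prediction theory \cite{Ro,Ma} to increments and noise, and the accompanying
approximation uses the familiar addition of $\varepsilon I$ to the density
\cite{Rb}. See \cite{MS,Bi} for the infinite dimensional theory.

The second question is answered by Theorem \ref{main}, the principal result.
For processes of order $\alpha>1/2$ (Definition \ref{order}), keeping the
harmonics $|k|\le K$ costs as much, up to $o(1/K)$, as delaying the
observations by the time $c_\alpha T/(2\pi K)$. The constant depends only on
$\alpha$, and otherwise not on the signal, the noise, $d$, $\tau$ or $a$.
Unless the first order cost of a delay vanishes, the loss has exact order
$1/K$ however large $\alpha$ is. Theorem \ref{aug} shows that one more
measurement per period removes this term.

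Convergence rates for predictors are classical when the \emph{length} of the
past is truncated \cite{Ib,Ar}. Kryhin, Mouzykantskii and Sudhir \cite{KMS}
recently gave upper bounds for truncations of the scalar causal Wiener filter
in a rational basis. We know of no earlier exact asymptotics for truncation
in the harmonics of a period. Our proof borrows Eckhoff's idea \cite{Ec} of
reading boundary jumps from the highest retained Fourier coefficients,
Mosco's convergence of subspaces \cite{Mo}, and the method of difference
quotients from elliptic regularity theory.

Section \ref{s1} introduces the processes and their generated sequences.
Section \ref{s2} solves the prediction problem by projection, and Section
\ref{s3} treats finitely many harmonics. The proofs are collected in the
Appendix.

\section{Processes with periodically correlated increments and generated
sequences}\label{s1}

\begin{ozn}[\cite{Gl}]
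A centred, mean square continuous process $Z$ is \emph{periodically
correlated} (PC) with period $T$ if
$\E Z(t+T)\overline{Z(s+T)}=\E Z(t)\overline{Z(s)}$ for all $t,s$.
\end{ozn}

Fix integers $d,\tau\ge1$. Throughout, $\xi$ and $\eta$ are uncorrelated mean
square continuous processes, and $\zeta=\xi+\eta$. We put
\[
X(t)=\sum_{l=0}^d(-1)^l\binom dl\xi(t-l\tau T),\qquad
Y(t)=\sum_{l=0}^d(-1)^l\binom dl\zeta(t-l\tau T)
\]
and assume that $X$ and $\eta$ are PC with period $T$. For a process $Z$ write
\[
Z(h)=\int h(t)Z(t)dt,\qquad q_Z(h,h')=\E Z(h)\overline{Z(h')},\qquad
q_Z(h)=q_Z(h,h).
\]
A PC process has bounded variance, so $q_Z(h)^{1/2}\le C\|h\|_{L_1}$. Let
$S_\delta h=h(\cdot+\delta)$ and $h^{m}=(1-S_{\tau T})^dh$. Then
$Y(h)=X(h)+\eta(h^m)$. Unmarked norms of functions are $L_2$ norms.

Let $\md U=L_2[0,T)$, with the basis $e_k(u)=T^{-1/2}e^{2\pi iku/T}$,
$k\in\mathbb Z$. Cut a function $h$ into the pieces
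$h_j=h(\cdot+jT)\in\md U$ and put $\tilde h(\lambda)=\sum_jh_je^{ij\lambda}$.
The pieces of a PC process form a stationary $\md U$-valued sequence, whose
spectral measure takes values in the trace class \cite{KM}. Hence there are a
measure $\mu=d\lambda/2\pi+\mu_s$ on $[-\pi,\pi)$, with $\mu_s$ finite and
singular, and nonnegative operator functions $F,G$ with $\mu$-integrable
traces, such that
\[
q_X(h,h')=\int\la F\tilde h,\tilde h'\ra d\mu,\qquad
q_\eta(h,h')=\int\la G\tilde h,\tilde h'\ra d\mu .
\]
The density of $Y$ is
\[
W=F+|m|^2G,\qquad m(\lambda)=(1-e^{-i\lambda\tau})^d .
\]
In \cite{LM} one has $\mu_s=0$. Up to transposition and the ordering of the
basis, the densities $f,g$ used there are given by $F=|m|^2\lambda^{-2d}f$
and $G=g$.

We write $W^{-1/2}x$ for the solution $y\perp\ker W$ of $W^{1/2}y=x$, and set
$\|W^{-1/2}x\|=\infty$ if there is none. Let $\md H$ be the closed span of
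all $Y(t)$, and let $\md H^\delta$ be the closed span of $Y(t)$, $t<-\delta$.
The rule $\md J(W^{1/2}\tilde h)=Y(h)$ defines an isometry of
\[
\md R=\{y\in L_2(\mu;\md U):\ y(\lambda)\perp\ker W(\lambda)\ \
\mu\text{-a.e.}\}
\]
onto $\md H$. Indeed, if $y\in\md R$ is orthogonal to all $W^{1/2}\tilde h$,
then all Fourier coefficients of the measure $W^{1/2}y\,d\mu$ vanish, so
$y=0$.

\section{Hilbert space projection method of prediction}\label{s2}

As in \cite{LM0,LM}, the functional is first rewritten in terms of
increments. Extend $a$ by zero to $t<0$. Let
$b(t)=\sum_{k\ge0}\binom{k+d-1}{d-1}a(t+k\tau T)$ for $t\ge0$, and $b(t)=0$
for $t<0$. Then $b^m=a+a^-$, where $a^-$ is supported in $[-d\tau T,0)$, and
\begin{equation}\label{AH}
A\xi=H-V\zeta,\qquad H=Y(b)-\eta(a),\qquad V\zeta=\zeta(a^-).
\end{equation}
If the support of $a$ is unbounded, $A\xi$ means the mean square limit
obtained in \eqref{AH} by truncating $b$. We assume only that
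\begin{equation}\label{sum}
\sum_{j\ge0}\|b_j\|<\infty .
\end{equation}
This implies $\sum\|a_j\|<\infty$, and it holds for every compactly supported
$a\in L_2$. In \cite{LM} it is assumed that $\sum(j+1)\|b_j\|<\infty$.

The term $V\zeta$ is observed. As in \cite{LM}, the estimates under
consideration are $\chi-V\zeta$ with $\chi\in\md H^0$. The optimal estimate
and its error are
\[
\widehat A\xi=\widehat H-V\zeta,\qquad \widehat H=\Proj_{\md H^0}H,\qquad
\Delta=\E|H-\widehat H|^2 .
\]
The minimality condition of \cite{LM} is $\ip\Tr W^{-1}d\lambda<\infty$,
where $\Tr W^{-1}=\sum_k\|W^{-1/2}e_k\|^2$.

\begin{prop}\label{void}
One has $\Tr W(\lambda)^{-1}=\infty$ for almost every $\lambda$. Moreover,
$\ip\|W^{-1/2}e_k\|^2d\lambda=\infty$ for every $k$.
\end{prop}
\begin{proof}See Appendix.\end{proof}

Let $\md E$ be the set of functions
$\mathbf c(\lambda)\sim\sum_{j\ge0}\mathbf c_je^{ij\lambda}$ in
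$L_1(d\lambda;\md U)$ for which
\[
\|\mathbf c\|_{\md E}^2=\frac1{2\pi}\ip\|W^{-1/2}\mathbf c\|^2d\lambda<\infty .
\]
We set $W^{-1/2}\mathbf c=0$ on a Lebesgue null set carrying $\mu_s$.

Let $\Pi_K$ be the projection of $\md U$ onto
$\operatorname{span}\{e_k:|k|\le K\}$. On functions on $\R$ it acts period by
period. Let $\md T_K=\Pi_KL_2(\R_-)$ and $H_K=Y(\Pi_Kb)-\eta(\Pi_Ka)$.

\begin{thm}\label{gen}
Let $\xi$ and $\eta$ be as in Section \ref{s1}, and let \eqref{sum} hold.

{\rm a)} The function $y_a=W^{-1/2}(\overline mG\tilde a)$ is well defined
and belongs to $\md R$. The space $\md E$ is a Hilbert space, and there is
exactly one $\mathbf c\in\md E$ such that
\begin{equation}\label{eqc}
\la\mathbf c,\mathbf c'\ra_{\md E}=\frac1{2\pi}\ip
\la W^{1/2}\tilde b-y_a,\,W^{-1/2}\mathbf c'\ra d\lambda
\quad\text{for all }\mathbf c'\in\md E .
\end{equation}
The optimal estimate and its error are
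\begin{gather}
\widehat A\xi=\md J\big(W^{1/2}\tilde b-y_a-W^{-1/2}\mathbf c\big)-V\zeta,
\label{est}\\
\Delta=\|\mathbf c\|_{\md E}^2+
\int\big(\la G\tilde a,\tilde a\ra-\|y_a\|^2\big)d\mu .\label{err}
\end{gather}

{\rm b)} For $\varepsilon>0$, let $h_{K,\varepsilon}$ be the optimal filter
for the weights $\Pi_Ka$, $\Pi_Kb$ and the $(2K+1)$-dimensional densities
$\Pi_KF\Pi_K+\varepsilon I$, $\Pi_KG\Pi_K$, where $\varepsilon I$ is added to
the absolutely continuous part. These densities satisfy the minimality
condition, and $Y(h_{K,\varepsilon})-V\zeta\to\widehat A\xi$ in mean square
as $K\to\infty$ and $\varepsilon\to0$ in any manner.
\end{thm}
\begin{proof}See Appendix.\end{proof}

\begin{zau}
The proof of a) is valid in finite dimensions too. There, if $\mu_s=0$ and
the minimality condition holds, \eqref{eqc} is the system
$\mathbf P_\tau\mathbf c=D^\tau\mathbf a-\mathbf T_\tau\mathbf a^\tau$ of
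\cite{LM}. Since $G-|m|^2GW^{-1}G=GW^{-1}F$, the integral in \eqref{err} is
their term $\la\mathbf Q\mathbf a,\mathbf a\ra$. Thus \eqref{est} and
\eqref{err} reduce to the formulas of \cite[Theorem 3.1]{LM}.
\end{zau}

\section{Prediction based on finitely many harmonics}\label{s3}

Let $\md H_K$ be the closed span of $Y(h)$ for compactly supported
$h\in\md T_K$. Truncating all vectors and matrices in the formulas to the
harmonics $|k|\le K$ gives the estimate $\Proj_{\md H_K}H_K-V\zeta$. Denote
its error by $\Delta_K$. The least error attainable with these harmonics is
$\Delta_K^*=\dist(H,\md H_K)^2\le\Delta_K$.

We compare these errors with the error of prediction from observations at
$t<-\delta$, where $0\le\delta<T$. When the origin is moved to $-\delta$, the
role of $H$ in \eqref{AH} is taken by
$H^\delta=H-Y(a^-\one_{[-\delta,0)})$. That error is therefore
\[
\Delta(\delta)=\dist(H^\delta,\md H^\delta)^2 .
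\]

Let $\hat h(\omega)=\int h(t)e^{-i\omega t}dt$. A \emph{reference density of
order} $\alpha$ is an integrable function
\begin{equation}\label{ref}
w(\omega)=\sum_{i}|\theta_i(e^{iT\omega})|^2(\nu_i^2+\omega^2)^{-\alpha_i},
\qquad \alpha=\min_i\alpha_i>\tfrac12,
\end{equation}
where the sum is finite, the $\theta_i$ are nonzero polynomials and
$\nu_i\ge0$. Put
$\la h,h'\ra_w=\frac1{2\pi}\int\hat h\,\overline{\hat h'}\,w\,d\omega$.

\begin{ozn}\label{order}
The pair $(\xi,\eta)$ \emph{has order} $\alpha$ if there are a reference
density $w$ of order $\alpha$ and constants $C$ and $\gamma\in(\frac12,1]$
such that the following hold for $h\in L_1\cap L_2$ and $0<\delta\le1$.
\begin{itemize}
\item[(C1)] $C^{-1}\|h\|_w^2\le q_Y(h)\le C\|h\|_w^2$.
\item[(C2)] For $Z=X$ and for $Z=\eta$,
\[
|q_Z(S_\delta h)-q_Z(h)|\le C\delta^\gamma q_Z(h),\qquad
q_Z(S_\delta h-h)\le C\delta^{2\gamma}\|h\|^2 .
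\]
\item[(C3)] If $\hat g\in C_c^\infty(\R\setminus\{0\})$ and
$g_K=\sqrt Kg(K\cdot)$, then
\[
\sup_{\|h\|_w\le1}|q_Y(g_K,h)-\la g_K,h\ra_w|=o(K^{-\alpha}),\qquad
K\to\infty .
\]
\end{itemize}
\end{ozn}

Condition (C1) fixes the smoothness, and (C2) says that the covariances
change regularly in time. Condition (C3) says that $w$ describes the high
frequencies of $Y$ near the ends of a period.

\begin{lema}\label{ex}
Let $X\neq0$ and $\eta$ be finite sums of mutually uncorrelated terms
$\sigma_i(t)Z_i(t)$. Suppose that $Z_i$ is stationary with the integrable
spectral density
\[
l_i(\omega)|\theta_i(e^{iT\omega})|^2(\nu_i^2+\omega^2)^{-\alpha_i},
\qquad\alpha_i>\tfrac12,
\]
where $\theta_i,\nu_i$ are as in \eqref{ref}, $l_i$ and $1/l_i$ are bounded,
and $l_i(\omega)\to1$ as $|\omega|\to\infty$. Suppose that $\sigma_i$ is
smooth, $T$-periodic and nowhere zero, and is constant if $\nu_i=0$. Then
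$(\xi,\eta)$ has order $\min\alpha_i$.
\end{lema}
\begin{proof}See Appendix.\end{proof}

The lemma covers periodically modulated Mat\'ern processes, rational spectral
densities without real zeros, and fractional Brownian signals. The noise may
be rougher or smoother than the signal.

We now define the constant. Let $\md L=\ell_2(\mathbb Z;L_2(\R))$, and let
$\one_\pm$ be the indicators of the two half-lines. Let $\md T\subset\md L$
consist of the sequences
\[
h_j=u_j\one_-+u_{j-1}\one_+,\qquad\text{where }u\in\md L,\quad
\operatorname{supp}\hat u_j\subset[-1,1],\quad u_j=0\text{ for }j<0 .
\]
With the principal branch of the power, put
\begin{equation}\label{calpha}
c_\alpha=\inf_{h\in\md T}\frac1{2\pi}\sum_{j\ge0}\int_\R
\big|\hat h_j(x)-\delta_{j0}(-ix)^{\alpha-1}\big|^2\frac{dx}{|x|^{2\alpha}} .
\end{equation}

\begin{thm}\label{main}
Let $(\xi,\eta)$ have order $\alpha>1/2$, and let \eqref{sum} hold. Then the
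limit
\[
\Lambda=\lim_{\delta\downarrow0}\frac{\Delta(\delta)-\Delta}{\delta}
\]
exists and is finite, and
\begin{equation}\label{law}
\lim_{K\to\infty}K(\Delta_K-\Delta)=\lim_{K\to\infty}K(\Delta_K^*-\Delta)
=\frac{T}{2\pi}\,c_\alpha\Lambda .
\end{equation}
Moreover, $0<c_\alpha<\infty$ for every $\alpha>1/2$, and $c_1=1$,
$c_2=\sqrt{13}/2$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

\begin{exa}
Let $\xi$ be a standard Wiener process and $d=1$. Let $\eta$ be stationary
with density $(1+\omega^2)^{-\alpha_2}$, $\alpha_2>1/2$, and let $a$ have
compact support. By the mean ergodic theorem, $\md H^\delta$ contains all
increments of $\zeta$ before time $-\delta$. So, modulo $\md H^\delta$,
\[
H^\delta=\int a(t)\big(\xi(t)-\xi(-\delta)\big)dt-\eta(-\delta)\int a(t)dt .
\]
The first term is orthogonal to $\md H^\delta$ and to $\eta$, and its variance
is a constant plus $\delta|\int a|^2$. The error of estimating the second
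term does not depend on $\delta$. Hence $\Lambda=|\int a|^2$. For
$\alpha_2\ge1$ we get $\Delta_K-\Delta=T|\int a|^2/(2\pi K)+o(1/K)$.
\end{exa}

\begin{exa}
Let $\eta=0$, and let $X$ be the moving average of white noise with the
canonical kernel $t^{\alpha-1}e^{-t}$, $t>0$. The order is $\alpha$, and
$\Lambda=|\int_0^\infty b(t)t^{\alpha-1}e^{-t}dt|^2$. This is positive
whenever $a\ge0$ and $a\neq0$. So the rate $1/K$ occurs for every
$\alpha>1/2$.
\end{exa}

The leading term can be removed by the measurements
\[
U_j=\Big[\Big(\frac{2\pi}T+\frac d{dt}\Big)^{\alpha-1}Y\Big](-jT),
\qquad j\ge0 .
\]
Precisely, $U_j$ is the mean square limit of $Y(h)$ as $\hat h$ tends to
$(2\pi/T-i\omega)^{\alpha-1}e^{ijT\omega}$ in $L_2(w)$. For $\alpha=1$ these
are just the values $Y(-jT)$.

\begin{thm}\label{aug}
Under the conditions of Theorem \ref{main}, all $U_j$ belong to $\md H^0$,
and
\[
\dist\big(H,\ \md H_K+\operatorname{span}\{U_j:j\ge0\}\big)^2=\Delta+o(1/K).
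\]
\end{thm}
\begin{proof}See Appendix.\end{proof}

\section*{Conclusions}

For mean square continuous processes and functionals satisfying \eqref{sum},
the prediction problem of \cite{LM} has been solved with no condition on the
spectra. For processes of finite order, the truncation to finitely many
harmonics acts to first order as a delay of $c_\alpha T/(2\pi K)$, and one
more measurement per period cancels this loss. We have evaluated $c_\alpha$
only for $\alpha=1,2$; for other orders it is given by the variational
formula \eqref{calpha}. The minimax problems of \cite{LM} have not been
considered here.

\section*{Appendix}

We use the following classical facts \cite{Ga,Lax}. A measure on the circle
whose negative Fourier coefficients vanish is absolutely continuous (F. and
M. Riesz). The Fourier transform identifies $L_2(\R_-)$ with the Hardy space
$H^2$ of the upper half-plane. If $\varphi\in H^2$ is outer, the functions
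$e^{it\omega}\varphi$, $t\ge0$, span $H^2$ (Lax). The product of a function
in $H^2$ and an outer function lies in $H^2$ if it is square integrable on
$\R$ (Smirnov). Harmonic conjugation, normalized at $i$, is a contraction in
$L_2(dx/(1+x^2))$.

\medskip\noindent
\emph{\textbf{Proof of Proposition \ref{void}.}}

The Cauchy--Schwarz inequality gives
$\|W^{-1/2}e_k\|^2\ge1/\la We_k,e_k\ra$. The right side tends to infinity
with $|k|$ whenever $\Tr W<\infty$. This proves the first statement.

Suppose that the integral in the second statement is finite. Then
$y=W^{-1/2}e_k$, set to zero on the singular set, lies in $\md R$, and
\[
\E Y(h)\overline{\md Jy}=\frac1{2\pi}\ip\la\tilde h,e_k\ra d\lambda
=\la h_0,e_k\ra .
\]
So the continuous function $\E Y(t)\overline{\md Jy}$ equals
$\overline{e_k(t)}\one_{[0,T)}(t)$ almost everywhere, which is impossible.
\qed

\medskip\noindent
\emph{\textbf{Proof of Theorem \ref{gen}.}}

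a) Since $|m|^2G\le W$, for every $x\in\md U$ we have
\[
|\la x,\overline mG\tilde a\ra|\le\|W^{1/2}x\|\,\la G\tilde a,\tilde a\ra^{1/2}.
\]
Hence $y_a(\lambda)$ exists and $\|y_a\|^2\le\la G\tilde a,\tilde a\ra$. It is
measurable, being the limit of $(W+\varepsilon I)^{-1/2}\overline mG\tilde a$,
so $y_a\in\md R$. Next,
\[
\E Y(h)\overline{\eta(a)}=\int\la Gm\tilde h,\tilde a\ra d\mu
=\int\la W^{1/2}\tilde h,y_a\ra d\mu .
\]
Thus $\Proj_{\md H}\eta(a)=\md Jy_a$. It follows that
$\Proj_{\md H}H=\md J(W^{1/2}\tilde b-y_a)$, and that
$\dist(H,\md H)^2$ is the integral in \eqref{err}.

For $y\in\md R$, the element $\md Jy$ is orthogonal to $\md H^0$ exactly when
the negative Fourier coefficients of $W^{1/2}y\,d\mu$ vanish. Apply the F.
and M. Riesz theorem to each coordinate. The condition becomes: $y=0$
$\mu_s$-a.e., and $W^{1/2}y\in\md E$. So
$\mathbf c\mapsto\md JW^{-1/2}\mathbf c$ is an isometry of $\md E$ onto
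$\md H\ominus\md H^0$. Equation \eqref{eqc} defines the projection of $H$
onto this subspace. This gives \eqref{est} and \eqref{err}.

b) The inverse of the modified density of $Y$ is bounded by $1/\varepsilon$,
so the minimality condition holds. The modification amounts to adding an
uncorrelated white noise to $X$. Therefore $h_{K,\varepsilon}$ minimizes
\[
\E|H_K-Y(h)|^2+\varepsilon\|\Pi_Kb-h\|^2
\]
over the completion of the compactly supported $h\in\md T_K$ in the norm
$(q_Y(h)+\varepsilon\|h\|^2)^{1/2}$. In particular,
$Y(h_{K,\varepsilon})\in\md H^0$. By \eqref{sum}, $H_K\to H$. Comparison with
a fixed compactly supported $h\in\bigcup_K\md T_K$ gives
$\limsup\E|H-Y(h_{K,\varepsilon})|^2\le\E|H-Y(h)|^2$, and the infimum of the
right side is $\Delta$. Finally,
$\E|H-Y(h_{K,\varepsilon})|^2=\Delta+\E|\widehat H-Y(h_{K,\varepsilon})|^2$.
\qed

\medskip
From now on the unit of time is chosen so that $T=2\pi$. A function of the
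frequency also denotes the corresponding Fourier multiplier. We write
$\la\omega\ra=(1+\omega^2)^{1/2}$ and $z=e^{2\pi i\omega}=S_{2\pi}$. We put
$\beta=\min(\alpha,1)$ and fix an integer $r>\max\alpha_i$. The letters $f,g$
no longer denote spectral densities.

\medskip\noindent
\emph{\textbf{Proof of Lemma \ref{ex}.}}

Absorb $\sigma_i(0)$ into $\theta_i$, so that $\sigma_i(0)=1$. In $Y$ the
polynomials of the noise terms acquire the factor $(1-z^\tau)^d$. Let $w$ be
the resulting sum \eqref{ref}. It suffices to treat one term. Dropping some
indices and writing $u=(\nu^2+\omega^2)^{-\alpha_i}$, its covariance form is
\[
q(h)=\la lu\,\sigma\theta(z)h,\ \sigma\theta(z)h\ra .
\]
If $\nu=0$, then $\sigma=1$, and (C1), (C3) and the first half of (C2) are
immediate.

Let $\nu>0$. Multiplication by a smooth periodic function $\sigma$ commutes
with $z$, and its norm on the Sobolev spaces of orders $\pm\alpha_i$ is at
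most $C\|\sigma\|_{C^r}$. Applied to $\sigma$, $1/\sigma$ and
$\sigma(\cdot-\delta)/\sigma-1$, this gives (C1) and the first half of (C2).
For (C3) it suffices to show that
$(\overline\sigma\,lu\,\sigma-u)g_K$ is $o(K^{-\alpha_i})$ in the Sobolev norm
of order $\alpha_i$. The norm of $g_K$ of order $-\alpha_i$ is
$O(K^{-\alpha_i})$, so by approximation in $C^r$ we may take
$\sigma=\sum s_ke^{ikt}$ to be a trigonometric polynomial with $\sum s_k=1$.
The Fourier transform of the function in question is then
\[
\sum_{k,k'}\overline{s_{k'}}s_k\,(lu)(\omega+k')\,\hat g_K(\omega+k'-k)
-u(\omega)\hat g_K(\omega).
\]
It is supported where $|\omega|\asymp K$ and is uniformly
$o(K^{-2\alpha_i-1/2})$. This proves (C3).

In both cases the second half of (C2) holds with $\gamma=\beta$, because
$|\omega|^{2\beta}|\theta|^2u$ is bounded. \qed

\medskip\noindent
\emph{\textbf{Proof of Theorem \ref{main}.}}

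Let $\varphi\in H^2$ be an outer function with $|\varphi|^2=w$. By (C1), the
rule $\md I(\varphi h)=Y(h)$ extends to an isomorphism of $L_2(\R)$ onto
$\md H$. By Lax's theorem $\varphi C_c^\infty(\R_-)$ is dense in $L_2(\R_-)$,
so $\md I$ maps $L_2(-\infty,-\delta)$ onto $\md H^\delta$. Write
\[
\E\,\md I\psi\,\overline{\md I\psi'}=\la\Sigma\psi,\psi'\ra=[\psi,\psi'] .
\]
The operator $\Sigma$ is bounded, positive and invertible, and it commutes
with $z$. The subscript $\Sigma$ marks the corresponding norm and distance.
With $M_K=\md I^{-1}\md H_K$ and
$\psi^\delta=\md I^{-1}\Proj_{\md H^\delta}H$,
\begin{equation}\label{red}
\Delta_K^*-\Delta=\dist_\Sigma(\psi^0,M_K)^2 .
\end{equation}
It is enough to show that every sequence $K\to\infty$ has a subsequence along
which \eqref{law} holds. We therefore pass to subsequences freely.

\medskip\noindent
\emph{Step 1. Inequalities for piecewise trigonometric polynomials.}
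First,
\begin{equation}\label{inv}
\|h\|\le C\|\la\omega/K\ra^{-r}h\|,\qquad h\in\md T_K .
\end{equation}
To see this, take a smooth periodic function $0\le\chi\le1$ that vanishes
near $2\pi\mathbb Z$, equals $1$ at distance at least $1/(2K)$ from it, and
satisfies $|\chi^{(l)}|\le CK^l$ for $l\le r$. On each period
$|h|^2\le\frac{2K+1}{2\pi}\|h_j\|^2$, so $\la h,\chi h\ra\ge\frac12\|h\|^2$.
Bernstein's inequality gives $\|\la\omega/K\ra^r\chi h\|\le C\|h\|$, and
\eqref{inv} follows.

Next, for large $K$ and all $y$ with $r$ square integrable derivatives on
$(0,2\pi)$,
\begin{equation}\label{poin}
\|y\|\le C\big(\|\Pi_Ky\|+K^{-r}\|y^{(r)}\|\big).
\end{equation}
Indeed, integration by parts shows that the Fourier coefficients satisfy
$y_k=(ik)^{-r}(y^{(r)})_k+P(K/k)$ for $k\ne0$, where $P$ is a polynomial of
degree at most $r$ with $P(0)=0$. Such polynomials form a space of fixed
finite dimension, so convergence of Riemann sums gives, for large $K$,
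\[
\sum_{|k|>K}|P(K/k)|^2\le C\sum_{K/2\le k\le K}|P(K/k)|^2 .
\]
The right side is at most $C(\|\Pi_Ky\|^2+K^{-2r}\|y^{(r)}\|^2)$, which
proves \eqref{poin}.

By \eqref{poin}, for $f\in\md U$ the functional
$(\Pi_Ky,K^{-r}y^{(r)})\mapsto\la y,f\ra$ has norm at most $C\|f\|$. Its
Riesz representative $(\Gamma_Kf,f^\sharp)\in\Pi_K\md U\oplus\md U$ depends
linearly on $f$. Taking $y=e^{i\omega t}$ shows that
$f-\Gamma_Kf=(-i\omega/K)^rf^\sharp$, where the functions are extended by
zero. Let $\Gamma_K$ act period by period. It commutes with $z$, maps
$L_2(\R_-)$ into $\md T_K$, and satisfies
\begin{equation}\label{Gam}
\int\big(1+|K/\omega|^{2r}\big)\big|\widehat{f-\Gamma_Kf}\big|^2d\omega
\le C\|f\|^2 .
\end{equation}
Suppose that $f$ is supported in $\R_-$ and $\sum\|f_j\|<\infty$. Then
$\varphi\Gamma_Kf$ and $\varphi\Pi_Kf$ lie in $M_K$. Use
$(\nu_i^2+\omega^2)^{-\alpha_i}\le K^{-2\alpha_i}(1+|K/\omega|^{2r})$ and
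apply \eqref{Gam} to $\theta_i(z)f$. This gives
\begin{equation}\label{J0}
\dist(\varphi f,M_K)^2\le C\sum_iK^{-2\alpha_i}\|\theta_i(z)f\|^2 .
\end{equation}
Replacing $f$ by $f-\Pi_Kf$, we obtain
\begin{equation}\label{J1}
\dist(\varphi f,M_K)\le CK^{-\alpha}\|f-\Pi_Kf\| .
\end{equation}
Finally, with $\vartheta_K(\omega)=\min(1,\la\omega\ra/K)^{2\beta}$,
\begin{equation}\label{J2}
\dist(\psi,M_K)^2\le C\int\vartheta_K|\hat\psi|^2d\omega,
\qquad\psi\in L_2(\R_-).
\end{equation}
It suffices to prove this for $\psi=\varphi h$ with $h\in C_c^\infty(\R_-)$.
Apply \eqref{J0} to $f=(1-i\omega/K)^{-r}h$, and use the bounds
\[
|1-(1-i\omega/K)^{-r}|^2\le C\vartheta_K,\qquad
K^{-2\alpha_i}\la\omega/K\ra^{-2r}\le
C\vartheta_K(\nu_i^2+\omega^2)^{-\alpha_i}.
\]

\medskip\noindent
\emph{Step 2. Magnifying the ends of the periods.}
Define an isometry $I_K:L_2(\R)\to\md L$ and, for $g\in\md L$ with finitely
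many nonzero components, a function $R_Kg$ by
\[
(I_K\psi)_j(s)=\frac{\psi(-2\pi j+s/K)}{\sqrt K}\one_{|s|<\pi K},\qquad
R_Kg(t)=\sqrt K\sum_jg_j\big(K(t+2\pi j)\big).
\]
We write $\psi_K\to g$ or $\psi_K\rightharpoonup g$ if $I_K\psi_K$ converges
to $g$ strongly or weakly. Clearly $R_Kg\to g$. On $\md L$ the operator $z$
acts by $(zg)_j=g_{j-1}$, and functions of the frequency $x$ act
componentwise. A single function is regarded as the element of $\md L$ with
that component at $j=0$.

The transform of $R_Kg$ is $K^{-1/2}\sum z^j\hat g_j(\omega/K)$. Suppose that
$\upsilon_K(Kx)\to\upsilon(x)$ locally in measure, with a uniform polynomial
bound in $x$. Dominated convergence then gives
$\upsilon_KR_Kg\to\upsilon g$ whenever the $g_j$ are Schwartz functions. If
the $\upsilon_K$ are uniformly bounded, it follows that they preserve strong
and weak convergence. We shall use
\[
D_K=K^{-\alpha}(1-i\omega)^\alpha,\qquad D=(-ix)^\alpha .
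\]
Testing against Schwartz functions shows that $\psi_K\rightharpoonup g$ and
$D_K\psi_K\rightharpoonup h$ together imply $Dg=h$. We need three more facts.

\smallskip
(A) \emph{The projections of $L_2(\R)$ onto $\md T_K$, transported by $I_K$,
converge strongly to the projection of $\md L$ onto $\md T$.}
Joining the ends of the period $[-2\pi(j+1),-2\pi j)$, $j\ge0$, produces the
function $g_j\one_-+g_{j+1}\one_+$. On it $\Pi_K$ acts as convolution with
$(2\pi K)^{-1}\sum_{|k|\le K}e^{iks/K}$. This kernel tends to
$\sin s/(\pi s)$ locally uniformly. So the projections converge weakly to a
projection, and hence strongly.

\smallskip
(B) \emph{The factor $\varphi$.} By the Fej\'er--Riesz theorem there is a
polynomial $\theta$ with no zeros in the open unit disc such that
$|\theta|^2=\sum_{\alpha_i=\alpha}|\theta_i|^2$ on the circle. Write
\[
\varphi=\theta(z)(1-i\omega)^{-\alpha}\varphi_1 .
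\]
Then $\varphi_1$ is outer and $|\varphi_1|\ge c>0$. The product
$\theta\varphi_1$ is bounded on $|\omega|\ge1$ and square integrable on
$|\omega|\le1$. For almost every $\omega$, $|\varphi_1(\omega+n)|\to1$ as
$|n|\to\infty$. By dominated convergence
$\int_n^{n+1}\log^2|\varphi_1|\,d\omega\to0$, and each of these integrals is
finite. Therefore $\log|\varphi_1(Kx)|\to0$ in $L_2(dx/(1+x^2))$, and so does
its conjugate function $\arg\varphi_1(Kx)-\arg\varphi_1(iK)$.

Pass to a subsequence along which $e^{i\arg\varphi_1(iK)}$ converges, and
multiply $\varphi$ by a unimodular constant. This changes neither $\Sigma$
nor $M_K$, and now $\varphi_1(Kx)\to1$ locally in measure. For $g$ with
finitely many nonzero components, all Schwartz, we conclude that
\begin{equation}\label{phi}
K^\alpha\varphi D_KR_Kg=\theta\varphi_1R_Kg\to\theta(z)g .
\end{equation}
Indeed, the range $|\omega|\le1$ contributes $O(1/K)$ to
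$\|\theta(\varphi_1-1)R_Kg\|^2$, and dominated convergence handles the rest.

\smallskip
(C) \emph{If $\psi_K\to g$, then $\|(\Sigma-I)\psi_K\|\to0$.}
The elements $g$ with this property form a closed subspace of $\md L$ that is
invariant under $z^{\pm1}$. Let $\hat g\in C_c^\infty(\R\setminus\{0\})$.
Condition (C3) says that $\|(\Sigma-I)K^\alpha\varphi R_Kg\|\to0$, while
$K^\alpha\varphi R_Kg=\theta\varphi_1D_K^{-1}R_Kg\to\theta(z)D^{-1}g$ by (B).
The shifts of these limits span $\md L$, because $\theta(z)$ has dense range.

\medskip\noindent
\emph{Step 3. The limit of $M_K$.}
Let $\md M=\{g\in\md L:Dg\in\md T\}$.

\emph{Weak limits of elements of $M_K$ lie in $\md M$.} Let
$\psi_K\rightharpoonup g$ with $\psi_K\in M_K$. We may assume that
$\psi_K=\varphi h_K$ with compactly supported $h_K\in\md T_K$. Then
\[
D_K\varphi_1^{-1}\psi_K=K^{-\alpha}\theta(z)h_K\in\md T_K .
\]
By \eqref{inv} this sequence is bounded, and by (A) its weak limit points lie
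in $\md T$. Since $\varphi_1^{-1}\psi_K\rightharpoonup g$, we get
$Dg\in\md T$.

\emph{Every $g\in\md M$ is a strong limit of elements of $M_K$.} The strong
limits form a closed $z$-invariant subspace $\md M'$. If $g\in\md M$, then
$g_j=0$ for $j<0$. Also $g_0$ is supported in $\R_-$, by Smirnov's theorem,
since $D$ is outer. So $g$ can be approximated in the norm $\|g\|+\|Dg\|$ by
sequences $g'$ with finitely many nonzero components, such that
$g'_j\in C_c^\infty(\R)$, $g'_0\in C_c^\infty(\R_-)$, and $g'_j=0$ for $j<0$.
For large $K$ the function $f_K=D_KR_Kg'$ is supported in $\R_-$ and decays
exponentially, and $f_K\to Dg'$. By \eqref{phi}, \eqref{J1} and (A),
\[
\limsup\dist(\theta(z)g',I_KM_K)\le C\dist(Dg',\md T)\le C\|Dg'-Dg\| .
\]
Thus $\theta(z)g\in\md M'$, and so $\theta(tz)^{-1}\theta(z)g\in\md M'$ for
$0<t<1$. As $t\uparrow1$, the quotient $\theta(z)/\theta(tz)$ tends to $1$
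boundedly and almost everywhere on the circle. Hence $g\in\md M'$.

In particular, $\md M=\md M'$ is closed. Moreover,
\begin{equation}\label{mosco}
\dist_\Sigma(R_Kg,M_K)\to\dist(g,\md M).
\end{equation}
The upper bound follows from (C) on approximating $\Proj_{\md M}g$ strongly.
For the lower bound, let $\rho_K$ be the minimizing residuals, and let
$\rho_K\rightharpoonup\rho$ along a subsequence. Then $g-\rho\in\md M$. Choose
$\rho_K'\to\rho$. By (C),
\[
[\rho_K,\rho_K]\ge2\operatorname{Re}[\rho_K,\rho_K']-[\rho_K',\rho_K']
\to\|\rho\|^2 .
\]

\medskip\noindent
\emph{Step 4. The cost of a unit jump.}
Let $\psi_\circ(t)=e^t\one_{t<0}$. We show that $0<c_\alpha<\infty$ and
\begin{equation}\label{jump}
K\dist_\Sigma(\psi_\circ,M_K)^2\to c_\alpha .
\end{equation}
Fix $\phi\in C_c^\infty(\R_-)$ with integral $1$. For $L\ge1$ define
$g^L\in L_2(\R_-)$ by $\hat g^L(x)=(1-\hat\phi(Lx))/(-ix)$. Apply \eqref{J2}
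to $\sqrt K\psi_\circ-R_Kg^L$ and substitute $\omega=Kx$. The resulting
integrand is
\[
\min(1,|K^{-1}-ix|)^{2\beta}\,\big|(K^{-1}-ix)^{-1}-\hat g^L(x)\big|^2 .
\]
It is dominated by $2\min(|x|^{2\beta-2},x^{-2})+2|\hat g^L|^2$, which is
integrable since $\beta>1/2$. Hence
\begin{equation}\label{cut}
\limsup_K\dist(\sqrt K\psi_\circ-R_Kg^L,M_K)^2\le
C\int|x|^{2\beta-2}|\hat\phi(Lx)|^2dx=C'L^{1-2\beta}.
\end{equation}

Consider the subadditive functional
\[
N(f)=\inf\{\|\rho\|:\rho\in\md L,\ f-D\rho\in\md T\}.
\]
We have $N(Dg^L)=\dist(g^L,\md M)$. Also $N(f_*)^2=c_\alpha$, where $f_*$ is
the distribution with transform $(-ix)^{\alpha-1}$, placed at $j=0$.

If $f\in L_2(\R_-)$, then $N(f)\le C\|f\|$. Indeed, by \eqref{Gam} the
functions $\rho_K=D_K^{-1}(I-\Gamma_K)R_Kf$ and
$R_Kf-D_K\rho_K\in\md T_K$ have norms at most $C\|f\|$, and we can pass to
weak limits. The difference $f_*-Dg^L$ has transform
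$(-ix)^{\alpha-1}\hat\phi(Lx)$. It therefore lies in $L_2(\R_-)$ and has norm
$CL^{1/2-\alpha}$. So $c_\alpha<\infty$, and
$\dist(g^L,\md M)\to\sqrt{c_\alpha}$ as $L\to\infty$. Together with
\eqref{mosco} and \eqref{cut}, this proves \eqref{jump}.

The set of $\rho$ with $f_*-D\rho\in\md T$ is a translate of the closed
subspace $\md M$. It does not contain $0$, because $f_*\notin\md L$. Hence
$c_\alpha>0$.

\medskip\noindent
\emph{Step 5. The cost of a delay.}
Let $\ell(\psi)=\E\,\md I\psi\,\overline H$, so that
$\ell(\varphi h)=q_X(h,b)+q_\eta(h^m,b^m-a)$. For $Z=X,\eta$ we have
\[
q_Z(S_sh,h')-q_Z(h,h')=\big(q_Z(S_sh,S_sh')-q_Z(h,h')\big)
+q_Z(S_sh,h'-S_sh').
\]
So (C2) and polarization give, for $0\le s\le1$,
\[
|[S_s\chi,S_s\chi']-[\chi,\chi']|\le Cs^\gamma\|\chi\|\|\chi'\|,\qquad
|\ell(S_s\chi)-\ell(\chi)|\le Cs^\gamma\|\chi\| .
\]
The function $\psi^\delta\in L_2(-\infty,-\delta)$ is characterized by
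$[\chi,\psi^\delta]=\ell(\chi)$ for all $\chi\in L_2(-\infty,-\delta)$. For
such $\chi$ it follows that
$|[S_s\chi,\psi^{s+\delta}-S_s\psi^\delta]|\le Cs^\gamma\|\chi\|$. Hence
\begin{equation}\label{shift}
\|\psi^{s+\delta}-S_s\psi^\delta\|\le Cs^\gamma .
\end{equation}

Put $\Phi(\delta)=\|\psi^0-\psi^\delta\|_\Sigma^2$. By orthogonality,
$\Phi(s+\delta)=\Phi(s)+\|\psi^s-\psi^{s+\delta}\|^2_\Sigma$. By
\eqref{shift},
$\|\psi^s-\psi^{s+\delta}\|_\Sigma=\sqrt{\Phi(\delta)}+O(s^\gamma)$. Therefore
\begin{equation}\label{add}
\Big|\sqrt{\Phi(s+\delta)}-\sqrt{\Phi(s)+\Phi(\delta)}\Big|\le Cs^\gamma .
\end{equation}
Take $s=\delta$ and recall that $\gamma>1/2$. Summing a geometric series, we
see that $\Phi_*(\delta)=\lim_n2^n\Phi(2^{-n}\delta)$ exists and that
$|\sqrt{\Phi_*(\delta)}-\sqrt{\Phi(\delta)}|\le C\delta^\gamma$. Applying
\eqref{add} to $2^{-n}s$ and $2^{-n}\delta$ shows that $\Phi_*$ is additive.
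Being nonnegative, it is linear: $\Phi_*(\delta)=\Lambda\delta$. Thus
$\Phi(\delta)/\delta\to\Lambda$.

Finally, $H^\delta-H$ belongs to $\md H^0$, and its norm is at most
$C\|a^-\one_{[-\delta,0)}\|_{L_1}=o(\sqrt\delta)$. Hence
$\sqrt{\Delta(\delta)-\Delta}=\sqrt{\Phi(\delta)}+o(\sqrt\delta)$. So the
limit in the theorem exists and equals $\Lambda$.

\medskip\noindent
\emph{Step 6. Reduction of the optimal filter to a jump.}
By Step 5, $\|\psi^0-S_\delta\psi^0\|\le C\sqrt\delta$. So the functions
$g^K(t)=\psi^0(t/K)$ vanish for $t>0$ and satisfy
$\|g^K-S_sg^K\|\le C\sqrt s$. In particular, they are bounded in $L_2(-s,0)$
for each $s$. By the Kolmogorov--Riesz criterion we may assume that
$g^K\to g$ in $L_{2,\mathrm{loc}}$.

Fix $s>0$, let $\delta=s/K$, and write
\[
\psi^0-\psi^\delta=\psi^0\one_{(-\delta,0)}+f,\qquad
f\in L_2(-\infty,-\delta).
\]
The left side is $\Sigma$-orthogonal to $f$, so
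$[f,f]=-\la(\Sigma-I)\psi^0\one_{(-\delta,0)},f\ra$. Since
$\sqrt K\psi^0\one_{(-\delta,0)}\to g\one_{(-s,0)}$, fact (C) gives
$\sqrt K\|f\|\to0$. This has two consequences. First, again by (C),
\[
\int_{-s}^0|g|^2dt=\lim K\Phi(s/K)=\Lambda s .
\]
Second, by \eqref{shift}, $g^K-S_sg^K\to g\one_{(-s,0)}$ in $L_2(\R)$. Thus
$g(t)=g(t+s)$ for almost all $t<-s$, for every $s>0$. We conclude that
$g=\kappa\one_-$ with a constant $\kappa$, and $|\kappa|^2=\Lambda$.

Let $\psi'=\psi^0-\kappa\psi_\circ$. Then
$\|\psi'-S_\delta\psi'\|\le C\sqrt\delta$, and
$\sqrt K\|\psi'-S_{s/K}\psi'\|\to0$ for each $s$. The mean of
$|1-e^{i\omega\delta}|^2$ over $0\le\delta\le2/R$ is at least $1$ when
$|\omega|\ge R$. Therefore, for all $R\ge2$ and $\varepsilon>0$,
\[
\int_{|\omega|>R}|\hat\psi'|^2d\omega\le\frac CR,\qquad
K\int_{|\omega|>\varepsilon K}|\hat\psi'|^2d\omega\to0 .
\]
Summing the first bound over dyadic intervals gives
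\[
K\int_{|\omega|\le\varepsilon K}\vartheta_K|\hat\psi'|^2d\omega\le
C(K^{1-2\beta}+\varepsilon^{2\beta-1}).
\]
So \eqref{J2} yields
\begin{equation}\label{rest}
\sqrt K\dist(\psi^0-\kappa\psi_\circ,M_K)\to0 .
\end{equation}
By \eqref{red} and \eqref{jump}, $K(\Delta_K^*-\Delta)\to c_\alpha\Lambda$.

\medskip\noindent
\emph{Step 7. Truncation of the weights.}
We have $0\le\Delta_K-\Delta_K^*\le\E|H-H_K|^2$. Let $f\in\md U$ with
$\Pi_Kf=0$, and let $S_\delta^\circ$ be the cyclic shift on $\md U$. The mean
of $S^\circ_\delta$ over $0\le\delta\le4/K$ has norm at most $1/2$ on
$\ker\Pi_K$. So $f$ is the mean of $f'-S_\delta^\circ f'$ for some $f'$ with
$\|f'\|\le2\|f\|$. Now
$\|S_\delta^\circ f'-S_\delta f'\|_{L_1}\le2\sqrt\delta\|f'\|$. With (C2) this
gives $q_Z(f)\le C\|f\|^2/K$ for $Z=X,\eta$, and hence for $Z=Y$. By
periodicity and \eqref{sum},
\[
\big(K\,\E|H-H_K|^2\big)^{1/2}\le
C\sum_j\big(\|b_j-\Pi_Kb_j\|+\|a_j-\Pi_Ka_j\|\big)\to0 .
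\]
This completes the proof of \eqref{law}.

\medskip\noindent
\emph{Step 8. The values $c_1$ and $c_2$.}
Let $\alpha=n\in\{1,2\}$. Then $c_n$ is the infimum of $\sum_j\|\rho_j\|^2$
under the constraint
\[
\big((d/ds)^n(\delta_{j0}\one_--\rho_j)\big)_j\in\md T .
\]
The constraint forces $\rho_j=0$ for $j<0$ and $\rho_0=0$ on $\R_+$. For
$j\ge1$ the derivatives of $\rho_j$ of order less than $n$ are continuous. Let
$y_j\in\mathbb C^n$ be the vector of these derivatives at $0-$, for $j\ge0$.
Then $y_0$ is the first unit vector, and $y_j\to0$ by Sobolev's inequality.

Put $f_j=\rho_j\one_-+\rho_{j+1}\one_+$, so that
$\sum\|\rho_j\|^2=\sum_{j\ge0}\|f_j\|^2$. For a fixed $j$ write
\[
v=y_{j+1}-y_j,\qquad p=\tfrac\pi2(y_j+y_{j+1}).
\]
The constraint says that the regular part of $f_j^{(n)}$ has spectrum in
$[-1,1]$, that is,
\[
\hat f_j(x)=\sum_{l<n}v_l(ix)^{-l-1},\qquad|x|>1 .
\]
Fourier inversion at the jump gives $\int_{-1}^1\hat f_j\,dx=2p_0$ for $n=1$.
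For $n=2$ it gives $\int_{-1}^1\hat f_j\,dx=2(p_0+v_1)$ and
$\int_{-1}^1ix\hat f_j\,dx=2(p_1+v_0)$. By the Plancherel and Bessel
relations, $\pi\|f_j\|^2\ge Q_n$, where
\[
Q_1=|v_0|^2+|p_0|^2,\qquad
Q_2=|v_0|^2+\tfrac13|v_1|^2+|p_0+v_1|^2+3|p_1+v_0|^2 .
\]
Equality holds when $\hat f_j$ is a polynomial of degree less than $n$ on
$[-1,1]$. These formulas also produce an admissible $\rho$, with equality,
from any square summable sequence $(y_j)$ with the given $y_0$.

Let $\mathsf S_1=\mathsf N_1=1$ and
\[
\mathsf S_2=\frac12\begin{pmatrix}\sqrt{13}&-3\\-3&\sqrt{13}\end{pmatrix},
\qquad
\mathsf N_2=\frac18\begin{pmatrix}\sqrt{13}&3\\-3&3\sqrt{13}\end{pmatrix}.
\]
Direct expansion shows that
\begin{align*}
Q_1+2\operatorname{Re}\la\mathsf S_1p,v\ra&=|v+\mathsf N_1p|^2,\\
Q_2+2\operatorname{Re}\la\mathsf S_2p,v\ra&=
4|(v+\mathsf N_2p)_0|^2+\tfrac43|(v+\mathsf N_2p)_1|^2 .
\end{align*}
Also
$-\frac2\pi\operatorname{Re}\la\mathsf S_np,v\ra=
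\la\mathsf S_ny_j,y_j\ra-\la\mathsf S_ny_{j+1},y_{j+1}\ra$. Summing over $j$,
we get $c_n\ge\la\mathsf S_ny_0,y_0\ra$. Equality is attained by the recursion
$v=-\mathsf N_np$. Its solution decays geometrically, because the eigenvalues
of $\mathsf N_1$ and $\mathsf N_2$, namely $1$ and $(\sqrt{13}\pm1)/4$, are
positive. Hence $c_1=1$ and $c_2=\sqrt{13}/2$. \qed

\medskip\noindent
\emph{\textbf{Proof of Theorem \ref{aug}.}}

We keep the notation and the subsequence of the preceding proof. By Smirnov's
theorem $\md I^{-1}U_j=z^j\theta\varphi_1\psi_\circ$ lies in $L_2(\R_-)$, so
$U_j\in\md H^0$. For a polynomial $P$, inequality \eqref{J2} gives
\[
K\dist\big((P(z)\theta\varphi_1-1)\psi_\circ,M_K\big)^2\le
CK\int\vartheta_K\la\omega\ra^{-2}|P\theta\varphi_1-1|^2d\omega .
\]
The range $|\omega|\le1$ contributes $O(K^{1-2\beta})$. On the rest,
$\theta\varphi_1$ is bounded. After the substitution $\omega=Kx$, the weight
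is at most the integrable function $\min(|x|^{2\beta-2},x^{-2})$, and
$\varphi_1(Kx)\to1$ locally in measure. By the Riemann--Lebesgue lemma, the
upper limit of the right side is at most
\[
C\ip|P(e^{i\lambda})\theta(e^{i\lambda})-1|^2d\lambda,
\]
with $C$ independent of $P$. Since $\theta$ is outer, this can be made
arbitrarily small. So the distance from $\psi_\circ$ to
$M_K+\operatorname{span}\{\md I^{-1}U_j\}$ is $o(K^{-1/2})$. By \eqref{rest}
the same holds for $\psi^0$, and the theorem follows. \qed

\end{document}
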